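# Characterizing and Deciding Canonicity for Predictive Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The direct causes of a black-box model's predictions can be discovered from data when the distribution is *weakly faithful* or *canonical*. We ask which models satisfy these assumptions when the model is held fixed and only the feature distribution is generic. We give a sound and complete criterion for the independencies in this setting, and use it to show that every model is weakly faithful. Canonicity is more demanding. A model with at least one unused feature is canonical on all feature graphs exactly when every two of its direct causes interact and none can be recovered from the prediction and the other features. For a given graph without hidden confounders, we characterize faithfulness by a pairwise test, which takes polynomial time for decision trees. With hidden confounders, the same problem is coNP-hard.

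## 1 Introduction

Independence tests offer a way to learn which features a predictive model uses without opening it. Chen and Bhatia (2024) represent the model as the causal mechanism of an outcome $Y$ and call the features it uses *direct causes*. They show that these can be discovered if the distribution is weakly faithful, or if it is canonical, meaning that some causal graph captures its independencies exactly. Their fastest algorithm assumes both.

Assumptions of this kind are usually defended by showing that they hold for almost all parameters (Meek 1995; Boeken, Forré, and Mooij 2024). That defense lets every mechanism vary. Here one mechanism is a trained model, which is often deterministic and highly structured.

To illustrate, consider the *switch*, a decision tree that outputs feature $P$ when $S=0$ and feature $Q$ when $S=1$. If the three features are independent, then $P$ and $Q$ remain independent given $\{S,Y\}$, although both are parents of $Y$. As we show later, no causal graph captures this distribution. Changing the feature probabilities does not help, and neither does adding noise at the leaves. A majority vote is just as deterministic, yet it is canonical for almost all parameters of every feature graph.

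We therefore ask: *which predictive models satisfy the two assumptions when only the features are generic?* We show that weak faithfulness holds for every model, and that the algorithm of Chen and Bhatia is then correct without canonicity. We characterize the models that are canonical on every feature graph, and the models that are faithful on a given DAG. We also show that hidden confounders among the features make the latter question intractable.

Several ingredients have precedents. Parents can stay independent given their child when its likelihood has rank one (Agosta 1991; Wellman and Henrion 1993). Context-specific separation (Boutilier et al. 1996) reads extra independencies from tree-shaped mechanisms but is incomplete, and the associated implication problem is coNP-hard (Corander et al. 2019). D-separation (Geiger, Verma, and Pearl 1990) accounts for determinism but not for the particular function. In learning theory, perturbing a product distribution or a Markov random field is known to expose the relevant variables of a Boolean function (Hellerstein et al. 2009; Chandrasekaran and Klivans 2025). Our result on weak faithfulness is a qualitative counterpart for causal graphs.

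The closest work is on factored spaces (Garrabrant 2021; Garrabrant et al. 2024). It characterizes the independencies among fixed functions of independent variables that hold for all product distributions. For deterministic models on independent features, our Theorem 3 is a case of that result. Dependent features can be encoded there with one factor per row of each probability table. Our criterion is instead stated on the causal graph and allows randomized models, and it leads to the characterizations above. To our knowledge, no earlier work determines which fixed mechanisms are generically faithful. Sadeghi (2017) characterizes faithfulness, but in terms of the full list of a distribution's independencies.

Section 2 fixes notation and Section 3 gives the criterion. Section 4 applies it to the two assumptions, Section 5 studies complexity, and Section 6 concludes. All proofs are in the Appendix.

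## 2 Technical Preliminaries

Every variable has finitely many states, and at least two. Bold letters denote sets of variables and lowercase letters denote instantiations. We write $\mathcal I(\mathbf A,\mathbf Z,\mathbf B)$ when $\mathbf A$ and $\mathbf B$ are independent given $\mathbf Z$. Equivalently, the matrix $\Pr(\mathbf a,\mathbf b,\mathbf z)$ has rank at most one for each $\mathbf z$.

### 2.1 Models and Feature Graphs

A *model* is a conditional distribution $f(y\mid\mathbf x)$ of an outcome $Y$ given features $\mathbf X$. It may be deterministic, and it is *positive* if it has no zeros. Its *direct causes* $\mathbf C$ are the features on which it depends. When $\Pr(\mathbf X)>0$, this agrees with the definition of Chen and Bhatia (2024, Proposition 6).

A *feature graph* $H$ is an acyclic directed mixed graph (ADMG) over $\mathbf X$. The *predictive graph* $G$ adds $Y$ to $H$ with parents $\mathbf C$. Let $D$ be the DAG obtained from $H$ by replacing each bidirected edge with a hidden common parent, whose number of states is fixed arbitrarily. A parameter $\theta$ assigns a strictly positive conditional probability table to each node of $D$. It defines a distribution $P_\theta$, and we study
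$$\Pr(\mathbf x,y)=P_\theta(\mathbf x)\,f(y\mid\mathbf x).$$

A *family* consists of a node and its parents. The set $\mathrm{An}(\mathbf S)$ consists of $\mathbf S$ and its ancestors. **Families and ancestors always refer to $D$, where we regard $Y$ as an isolated node.**

### 2.2 Separation and the Two Assumptions

A walk is *open* given $\mathbf Z$ if its colliders are in $\mathbf Z$ and its other nodes, including the endpoints, are not. Two variables are d-connected exactly when an open walk joins them (Shachter 1998). M-separation in an ADMG is d-separation after the hidden parents are inserted.

A distribution is a *P-MAP* of a graph if its independencies are exactly the m-separations. Every m-separation in $G$ is an independence of $\Pr$, so only the converse is at issue. The two assumptions are as follows.

- $\Pr$ is *canonical* if it is a P-MAP of some ADMG, not necessarily $G$.
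- $\Pr$ is *weakly faithful* if $\mathcal I(P,\mathbf Z,Y)$ fails for every $P\in\mathbf C$ and $\mathbf Z\subseteq\mathbf X\setminus\{P\}$.

Canonical distributions inherit the composition and intersection properties of d-separation, as well as *weak transitivity* (Pearl 1988):
$$\mathcal I(A,\mathbf Z,B)\text{ and }\mathcal I(A,\mathbf Z\cup\{Y\},B)\ \Longrightarrow\ \mathcal I(A,\mathbf Z,Y)\text{ or }\mathcal I(B,\mathbf Z,Y).$$

### 2.3 Adjacency Search

The search of Chen and Bhatia starts with all features as candidates. It removes a candidate $X$ when $\mathcal I(X,\mathbf Z,Y)$ holds for a set $\mathbf Z$ of other candidates, trying sets in order of size. Their *I-decomposability rule* skips this test if $\mathbf Z\cup\{X\}$ can be partitioned into two nonempty independent sets. They check this condition with pairwise tests, which they justify by canonicity.

## 3 A Separation Criterion for a Fixed Model

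Once some variables are observed, a model can ignore a feature, reveal its state, or factorize. We first name these three effects.

**Definition 1.** A *weight* is a nonnegative function $g$ of some variables that is not identically zero. We write $\mathrm{dep}(g)$ for the variables on which it depends. It *pins* a variable if that variable has the same state wherever $g>0$. It *splits* over a partition $(\mathbf L,\mathbf R)$ if $g=\alpha(\mathbf l)\beta(\mathbf r)$. A *slice over* $\mathbf S\subseteq\mathbf X$ is a weight obtained from $f(y\mid\mathbf x)$ by fixing $y$ and all features outside $\mathbf S$.

A pinned variable belongs to $\mathrm{dep}(g)$, and it can be moved to either side of a split.

**Definition 2.** Let $\mathbf A,\mathbf B,\mathbf Z\subseteq\mathbf X\cup\{Y\}$ be disjoint. For an instantiation $\mathbf z$, let
$$g_{\mathbf z}=\begin{cases}\mathbb 1[\mathbf Z=\mathbf z]\,f(y\mid\mathbf x)&\text{if }Y\in\mathbf A\cup\mathbf B\cup\mathbf Z,\\ \mathbb 1[\mathbf Z=\mathbf z]&\text{otherwise,}\end{cases}$$
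and let $\mathbf W_{\mathbf z}=\mathrm{An}(\mathbf A\cup\mathbf B\cup\mathrm{dep}(g_{\mathbf z}))$. We call $\mathbf z$ a *context* if $g_{\mathbf z}\not\equiv0$. A *cut* for a context is a partition $(\mathbf L,\mathbf R)$ of all variables, including $Y$ and the hidden ones, with $\mathbf A\subseteq\mathbf L$ and $\mathbf B\subseteq\mathbf R$, such that:

1. $g_{\mathbf z}$ splits over $(\mathbf L,\mathbf R)$; and
2. for each node of $\mathbf W_{\mathbf z}$, the members of its family that $g_{\mathbf z}$ does not pin all lie on one side.

This refines the moralization criterion of Lauritzen et al. (1990). The next result shows that the three effects account for every independence that is not a numerical accident.

**Theorem 3.** *Fix any model and any feature graph. If every context has a cut, then $\mathcal I(\mathbf A,\mathbf Z,\mathbf B)$ holds for all $\theta$. Otherwise it fails for Lebesgue-almost all $\theta$.*

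To illustrate, take the switch with noisy leaves on the graph $A\leftrightarrow P\leftrightarrow Q\leftrightarrow B$, with $S$ isolated. Then $\mathcal I(A,\{S,Y\},B)$ holds, although $G$ does not imply it. When $S=0$, the node $Q$ is outside $\mathbf W_{\mathbf z}$, so $B$ and its hidden parent form one side of a cut. The case $S=1$ is symmetric.

By Theorem 3, almost all $\theta$ give the same independencies. We call such $\theta$ *generic*, and say that a property holds *generically* if it holds for them. Only countably many models have rational probabilities, so almost every $\theta$ is generic for all of these at once. Our results therefore cover finite-precision models even when they are trained on data drawn from $P_\theta$.

## 4 Assumptions Satisfied by a Fixed Model

### 4.1 Weak Faithfulness

The structure of a model creates extra independencies only when we condition on its prediction.

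**Theorem 4.** *For every model and feature graph, the following holds generically. If $Y\notin\mathbf Z$, then $\mathcal I(\mathbf A,\mathbf Z,\mathbf B)$ holds iff $\mathbf Z$ m-separates $\mathbf A$ and $\mathbf B$ in $G$.*

**Corollary 5.** *For every model and feature graph, generically, $\Pr$ is weakly faithful and adjacency search with the I-decomposability rule, checked by pairwise tests, returns exactly $\mathbf C$.*

Chen and Bhatia suggest that weak faithfulness is likely for polynomial regression. Corollary 5 shows that the type of model is irrelevant.

### 4.2 Canonicity on All Feature Graphs

Canonicity does depend on the model, through two properties.

**Definition 6.** Features $P$ and $Q$ *interact* if some slice over $\{P,Q\}$, viewed as a matrix, has rank at least two. A feature $P$ is *recoverable* if every slice over $\{P\}$ pins it.

That is, a recoverable feature is a function of the prediction and the other features, as each input of a parity is. For binary $Y$, two features interact exactly when $f$ depends on both of them at some instantiation of the others.

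A missing interaction can rule out canonicity for all parameters, generic or not.

**Proposition 7.** *Let $P,Q$ be direct causes that do not interact. If $\mathcal I(P,\mathbf Z,Q)$ holds for some set of features $\mathbf Z\supseteq\mathbf C\setminus\{P,Q\}$, then $\Pr$ is not canonical.*

The feature graph is usually unknown, so we first ask for a guarantee that does not depend on it.

**Theorem 8.** *Suppose some feature is not a direct cause. The following are equivalent.*

1. *Every two direct causes interact, and no direct cause is recoverable.*
2. *For every feature graph, $\Pr$ is generically a P-MAP of $G$.*
3. *For every feature graph, $\Pr$ is generically canonical.*

*The implications $1\Rightarrow2\Rightarrow3$ also hold when all features are direct causes.*

This separates some standard model classes.

**Corollary 9.** *Binary logistic regressions that are additive in the features satisfy condition 1. So do linear threshold classifiers over binary features with at least two direct causes. In contrast, suppose a decision tree has two direct causes that share no root-to-leaf path. Then $\Pr$ is not canonical for any positive distribution with independent features.*

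### 4.3 Canonicity on a Given DAG

Dependence among the features can make up for a missing interaction. We now determine exactly when it does, in the absence of hidden confounders. Let $\mathbf N(A,B)$ consist of the common children of $A$ and $B$ in $H$, together with their descendants in $H$.

**Theorem 10.** *Let $H$ be a DAG and $f$ any model. Then $\Pr$ is generically a P-MAP of $G$ iff every two features $A,B$ satisfy the following, where $\mathbf N=\mathbf N(A,B)$.*

- *(a) If $A,B$ are adjacent or $\mathbf N\neq\emptyset$, then some slice over $\{A,B\}$ pins neither of them.*
- *(b) Suppose $A,B$ are nonadjacent, and either both are direct causes or $\mathbf N$ contains one. Then $A,B$ interact, or some slice over $\{A,B\}\cup\mathbf N$ pins neither of them and depends on a member of $\mathbf N$.*

*If (b) fails, then generically $\Pr$ is not canonical.*

When only (a) fails, another graph may still fit. For example, let $A\to B$ be binary, with $Y=0$ if $A=0$ and $Y=1+B$ otherwise. Then $\mathcal I(A,Y,B)$ holds, and by Theorem 4, $\Pr$ is generically a P-MAP of $A\to Y\to B$.

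For many classifiers the test takes a simple form. Call a model with binary outcome a *relay* if there are two features such that, at every instantiation of the others, $Y$ is a copy or negation of one of the two.

**Corollary 11.** *Let $H$ be a DAG. Let $f$ be positive, or have a binary outcome and not be a relay. Suppose every two direct causes interact, are adjacent, or have a common child in $\mathrm{An}(\mathbf C)$. Then $\Pr$ is generically a P-MAP of $G$. If this condition fails, then $\Pr$ is not canonical for any $\theta$.*

For these models, which include all softmax classifiers, canonicity holds for almost all parameters or for none. Generically, nothing is gained by allowing graphs other than $G$ in its definition.

## 5 The Complexity of Deciding Canonicity

Corollary 11 does not extend to confounded features. In the example after Theorem 3, the only non-interacting direct causes are adjacent, yet weak transitivity fails generically for $A$ and $B$ given $S$. The next result shows that no efficient test can replace it unless $\mathrm P=\mathrm{NP}$. Our decision trees branch on the state of one feature at each internal node and have rational distributions at the leaves.

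**Theorem 12.** *Let the input be a feature graph $H$ and a decision tree $f$.*

1. *If $H$ is a DAG, one can decide in polynomial time whether $\Pr$ is generically a P-MAP of $G$. For the models of Corollary 11, this also decides generic canonicity.*
2. *If $H$ is an ADMG, both questions are coNP-hard, even for positive trees of depth three with four outcomes.*

## 6 Conclusion

We studied the assumptions behind the discovery of direct causes when the model is fixed and the features are generic. Weak faithfulness always holds, while canonicity is governed by which direct causes interact and which are revealed by the prediction. Procedures that never condition on the prediction can therefore treat any black box as faithful. Procedures that do condition on it, such as spouse searches, cannot.

These results concern exact independencies and give no lower bound on the strength of a dependence. We leave open the complexity for binary outcomes with confounded features, and a pairwise test for canonicity when only condition (a) fails.

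## Appendix: Proofs

We use two standard facts. First, a nonzero polynomial vanishes only on a null set. Second:

**(R)** If two rank-one matrices have a sum of rank at most one, then their left factors are proportional or their right factors are proportional.

### Proof of Theorem 3

We prove a statement about arbitrary weights, which permits induction.

**Lemma 13.** *Let $D$ be any DAG with nodes $\mathbf V$, and let $\mathbf E=\mathbf E_1\sqcup\mathbf E_2$ be further variables. Let $g$ be a weight on $\mathbf V\cup\mathbf E$, and put*
$$M_\theta(\mathbf e)=\sum_{\mathbf v}P_\theta(\mathbf v)\,g(\mathbf v,\mathbf e).$$
*Then $M_\theta$ splits over $(\mathbf E_1,\mathbf E_2)$ for all $\theta$ iff $g$ has a cut. Here a cut is a partition $(\mathbf L,\mathbf R)$ of $\mathbf V\cup\mathbf E$ extending $(\mathbf E_1,\mathbf E_2)$, such that $g$ splits over it and each node of $\mathrm{An}(\mathrm{dep}(g)\cap\mathbf V)$ has the unpinned members of its family on one side.*

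*Proof.* Suppose there is a cut. The nodes outside $\mathrm{An}(\mathrm{dep}(g)\cap\mathbf V)$ sum out to one. In the remaining tables, substitute the states of the pinned variables. Each table then involves only one side, so the sum factorizes.

For the converse, we use induction on $|\mathbf V|$. The case $\mathbf V=\emptyset$ is trivial. Let $V$ be a sink with parents $\mathbf P$. For a table $t$ of $V$, put
$$g_t=\sum_v t(v\mid\mathbf p)\,g(v,\cdot).$$
By induction, $g_t$ has a cut in $D-V$ for every positive $t$. If $V\notin\mathrm{dep}(g)$, then $g_t=g$ and we may add $V$ to either side. So assume $V\in\mathrm{dep}(g)$.

*Step 1: one partition works for all tables.* For positive $t$, the support of $g_t$ is the projection of the support of $g$. Hence the two weights pin the same variables other than $V$.

Next, for almost all $t$,
$$\mathrm{dep}(g_t)\supseteq(\mathrm{dep}(g)\cup\mathbf P)\setminus\{V\}.\tag{1}$$
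Indeed, not depending on a variable $E$ is a linear condition on $t$. It suffices to find one table, possibly with zeros, that violates it.

- If $E\in\mathrm{dep}(g)$, let $t$ always select a state $v$ for which $g(v,\cdot)$ depends on $E$.
- If $E\in\mathbf P\setminus\mathrm{dep}(g)$, choose $v,v'$ with $g(v,\cdot)\ne g(v',\cdot)$. Let $t$ select $v$ at one state of $E$ and $v'$ at the others.

There are finitely many partitions, so some $(\mathbf L,\mathbf R)$ is a cut of $g_t$ for a non-null set of tables satisfying (1). It meets the family condition for $g$ at every required node other than $V$. The $2\times2$ minors of the matrix $g_t(\mathbf l,\mathbf r)$ are polynomials in $t$, so they vanish identically. Thus $g_t$ has rank at most one for every table, including tables with zeros.

*Step 2: $g$ splits.* Taking tables that ignore $\mathbf P$, we see that every average of the matrices $g(v,\cdot,\cdot)$ has rank at most one. By (R), any two nonzero ones share a left or a right factor, up to scale.

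If two have different left factors, they share a right factor. Any third differs from one of them on the left, so it has that right factor too. Hence all share a left factor or all share a right factor. By symmetry, assume
$$g=\alpha(v,\mathbf l)\,\beta(\mathbf r).$$

*Step 3: placing $V$.* Suppose first that $\alpha(v,\cdot)$ and $\alpha(v',\cdot)$ are linearly independent for some $v,v'$. If an unpinned parent $F$ lies in $\mathbf R$, then $\beta$ is nonzero at two points $\mathbf r,\mathbf r'$ that differ on $F$. Let $t$ select $v$ when $F$ agrees with $\mathbf r$, and $v'$ otherwise. Columns $\mathbf r,\mathbf r'$ of $g_t$ are then independent, a contradiction. So all unpinned parents lie in $\mathbf L$, and adding $V$ to $\mathbf L$ gives a cut.

Otherwise $g=\gamma(v)\alpha'(\mathbf l)\beta(\mathbf r)$ with $\gamma$ nonconstant. Choose $v,v'$ with $\gamma(v')\ne0$ and $\gamma(v)\ne\gamma(v')$. Suppose there are unpinned parents $E\in\mathbf L$ and $F\in\mathbf R$. Take $\mathbf l,\mathbf l'$ in the support of $\alpha'$ that differ on $E$, and $\mathbf r,\mathbf r'$ in the support of $\beta$ that differ on $F$. Let $t$ select $v$ when $(E,F)$ agrees with $(\mathbf l,\mathbf r)$, and $v'$ otherwise. The corresponding minor of $g_t$ is
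$$\alpha'(\mathbf l)\,\alpha'(\mathbf l')\,\beta(\mathbf r)\,\beta(\mathbf r')\,\gamma(v')\,\bigl(\gamma(v)-\gamma(v')\bigr)\neq0,$$
a contradiction. So the unpinned parents lie on one side, and adding $V$ to that side gives a cut. ∎

To prove the theorem, fix a context $\mathbf z$ and give the isolated node $Y$ a positive table. Introduce a copy $E'$ of each $E\in\mathbf A\cup\mathbf B$, and let $\mathbf E_1,\mathbf E_2$ be the copies of $\mathbf A,\mathbf B$. Apply Lemma 13 to
$$g=g_{\mathbf z}\prod_E\mathbb 1[E'=E].$$
The matrix $M_\theta$ equals $\Pr(\mathbf a,\mathbf b,\mathbf z)$ up to positive scalings of rows or columns, which come from the table of $Y$.

Among the original variables, $g$ pins the same ones as $g_{\mathbf z}$ and depends exactly on $\mathrm{dep}(g_{\mathbf z})\cup\mathbf A\cup\mathbf B$. In a split of $g$, an unpinned $E$ lies on the same side as $E'$, since the support is a product set. A pinned $E$ can be moved to that side. Summing out the copies therefore turns a cut of $g$ into a cut for $\mathbf z$. Conversely, a cut for $\mathbf z$ extends to $g$ by placing each copy with its original.

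So if every context has a cut, the independence holds for all $\theta$. Otherwise some minor of some $\Pr(\mathbf a,\mathbf b,\mathbf z)$ is a nonzero polynomial in $\theta$. ∎

### Proof of Theorem 4

We first record how cuts are constrained. Note that only members of $\mathbf Z\cup\mathbf C\cup\{Y\}$ can be pinned.

**Lemma 14.** *In the setting of Definition 2:*

1. *Suppose an open walk in $D$ has both endpoints in $\mathbf W_{\mathbf z}$ and no pinned node outside $\mathbf Z$. Then its endpoints lie on the same side of every cut for $\mathbf z$.*
2. *Let $Y\in\mathbf Z$, and take a slice over a set disjoint from $\mathbf Z$. In some context, $g_{\mathbf z}$ depends on every variable that the slice depends on, and pins no argument that the slice leaves unpinned.*
3. *Let $Y\in\mathbf Z$, and let $P,Q\notin\mathbf Z$ interact. In some context they are unpinned, belong to $\mathbf W_{\mathbf z}$, and lie on the same side of every cut.*

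*Proof.* For part 1, every node of an open walk is an ancestor of an endpoint or of $\mathbf Z$, so it lies in $\mathbf W_{\mathbf z}$. Delete the colliders. Consecutive remaining nodes are parent and child, or are parents of a deleted collider. They are unpinned, so they lie on the same side.

For part 2, choose $\mathbf z$ to agree with the states fixed by the slice, which is then a restriction of $g_{\mathbf z}$. For part 3, do this with a slice of rank at least two. Such a slice depends on both variables, pins neither, and does not split. ∎

By decomposition, it suffices to show that single variables $A,B$ joined by an open walk are generically dependent. Since $Y\notin\mathbf Z$, the walk cannot pass through $Y$. If $A$ and $B$ are features, only $\mathbf Z$ is pinned, and Lemma 14(1) excludes a cut.

Now let $B=Y$. The walk ends with $P\to Y$ for some $P\in\mathbf C\setminus\mathbf Z$. Choose $\mathbf z$ with $P\in\mathrm{dep}(g_{\mathbf z})$, and suppose it has a cut. Since $\sum_yg_{\mathbf z}=\mathbb 1[\mathbf Z=\mathbf z]$, no feature outside $\mathbf Z$ is pinned. Lemma 14(1) gives $P\in\mathbf L$, while $Y\in\mathbf R$. Summing $g_{\mathbf z}=\alpha(\mathbf l)\beta(\mathbf r)$ over $y$ shows that $\alpha$ is constant on instantiations consistent with $\mathbf z$. This contradicts $P\in\mathrm{dep}(g_{\mathbf z})$. ∎

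### Proof of Corollary 5

Direct causes are adjacent to $Y$ in $G$. Theorem 4 therefore gives weak faithfulness, and the search never removes a direct cause. It also shows that $\Pr(\mathbf X)$ is a P-MAP of $H$, so by composition, pairwise tests decide I-decomposability.

For $X\notin\mathbf C$, take a minimal $\mathbf Z\subseteq\mathbf C$ with $\mathcal I(X,\mathbf Z,Y)$. Suppose $\mathbf Z=\mathbf Z_1\sqcup\mathbf Z_2$, where $\mathbf Z_2$ is nonempty and independent of $\mathbf Z_1\cup\{X\}$. Weak union and contraction give $\mathcal I(X,\mathbf Z_1,Y)$, as in Theorem 11 of Chen and Bhatia. This contradicts minimality. So the test with $\mathbf Z$ is not skipped, and $X$ is removed. ∎

### Proof of Proposition 7

The matrix $\Pr(p,q,\mathbf z,y)=P_\theta(p,q,\mathbf z)f(y\mid p,q,\mathbf z)$ is an entrywise product of two matrices of rank at most one. Hence $\mathcal I(P,\mathbf Z\cup\{Y\},Q)$ holds.

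If $\Pr$ were canonical, weak transitivity would give, say, $\mathcal I(P,\mathbf Z,Y)$. Contraction and weak union would then give $\mathcal I(P,\mathbf Z\cup\{Q\},Y)$. This is false, because $f(y\mid p,q,\mathbf z)$ depends on $p$ and $P_\theta>0$. ∎

### Proof of Theorem 8

Given $\mathbf Z$, let $\mathbf T=\mathbf C\setminus\mathbf Z$. Say that $A$ *leads to* $E$ if $D$ has an open walk from $A$ to $E$, possibly of length zero, in which no node before the last is in $\mathbf T$. Lemma 14(1) gives:

**(L)** Let $A\in\mathbf A\cup\mathbf B$ lead to $E$. If $E$ is unpinned and in $\mathbf W_{\mathbf z}$, then $A$ and $E$ lie on the same side of every cut for $\mathbf z$.

**Lemma 15.** *Suppose $\Pr$ is not generically a P-MAP of $G$. Then there are features $A\neq B$ and a set $\mathbf Z\ni Y$ such that every context of $(A,\mathbf Z,B)$ has a cut, and each of $A,B$ leads to a member of $\mathbf T$. Moreover, whenever $A$ leads to $P\in\mathbf T$ and $B$ leads to $Q\in\mathbf T$:*

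1. *if $P\ne Q$, they do not interact;*
2. *if $P=Q$, every context pins $P$.*

*Proof.* By decomposition, some generic independence $\mathcal I(A,\mathbf Z,B)$ has an open walk from $A$ to $B$ in $G$, with hidden parents inserted. Theorem 4 gives $Y\in\mathbf Z$, and Theorem 3 gives the cuts.

Any neighbor of $Y$ on the walk is in $\mathbf T$. A walk avoiding $\mathbf T$ would therefore lie in $D$ and contradict Lemma 14(1). So the walk meets $\mathbf T$, and $A$ and $B$ lead to its first and last nodes in $\mathbf T$.

Claim 1 follows from Lemma 14(3) and (L).

For claim 2, join the two walks at $P$. Suppose this creates a collider $E\to P\leftarrow F$. By Lemma 14(2), some context has $P\in\mathrm{dep}(g_{\mathbf z})$. There $E$ and $F$ are unpinned members of the family of $P\in\mathbf W_{\mathbf z}$, so they lie on one side. This contradicts (L). Hence the joined walk is open. By Lemma 14(1), every context pins one of its nodes outside $\mathbf Z$, and this node can only be $P$. ∎

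If every context pins $P$, then $P$ is recoverable by Lemma 14(2). So Lemma 15 proves $1\Rightarrow2$. The implication $2\Rightarrow3$ is immediate.

For $3\Rightarrow1$, suppose first that two direct causes do not interact. Then Proposition 7 applies to the graph without edges.

Suppose instead that a direct cause $P$ is recoverable. Take $X\notin\mathbf C$, let $H$ have the single edge $P\to X$, and put $\mathbf Z=\mathbf X\setminus\{P,X\}$. Since $\mathbf Z$ and $Y$ determine $P$, we have $\mathcal I(X,\mathbf Z\cup\{Y\},P)$. We also have $\mathcal I(X,\mathbf Z\cup\{P\},Y)$. Canonicity would give $\mathcal I(X,\mathbf Z,P)$ by intersection, which is generically false by Theorem 4. ∎

### Proof of Corollary 9

Let $Y$ be binary, and fix all features except $P,Q$. The matrices $f(0\mid p,q)$ and $f(1\mid p,q)$ sum to the all-ones matrix. If both have rank one, then by (R) they share a factor, which must be constant. So both have rank at most one iff $f$ there depends on at most one of $P,Q$. This proves the description of interaction given after Definition 6.

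An additive logistic regression is positive, and it depends on each direct cause at every instantiation of the other features. Condition 1 follows.

For a threshold classifier, negate features so that all coefficients are nonnegative. Take direct causes with coefficients $w_P\ge w_Q$, and fix the other features so that the output depends on $Q$. If it did not depend on $P$, it would be $1$ at $(p,q)=(0,1)$ and $0$ at $(1,0)$. This contradicts $w_P\ge w_Q$. Also, by monotonicity, a recoverable feature would always equal $Y$ and so be the only direct cause.

Finally, let $P,Q$ share no root-to-leaf path of a tree. Once the other features are fixed, the tree reads at most one of them. They do not interact, and Proposition 7 applies. ∎

### Proof of Theorem 10

*Necessity.* If (a) fails, then $A$ and $B$ are independent given all other variables, since each context pins one of them. They are not separated by those variables in $G$.

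If (b) fails, put $\mathbf Z=\mathbf X\setminus(\{A,B\}\cup\mathbf N)$. The set $\mathbf X\setminus\mathbf N$ is ancestral, and none of its families contains both $A$ and $B$. Hence $\mathcal I(A,\mathbf Z,B)$ holds.

Consider a slice $f(y\mid\mathbf z,\cdot)$. If it pins $A$ or $B$, the matrix $\Pr(a,b,\mathbf z,y)$ has rank one. Otherwise the slice ignores $\mathbf N$, so this matrix equals $P_\theta(a,b,\mathbf z)f(y\mid a,b,\mathbf z)$. It again has rank one, since $A,B$ do not interact. Thus $\mathcal I(A,\mathbf Z\cup\{Y\},B)$ holds.

Both $A$ and $B$ have directed paths to $Y$ in $G$ that avoid $\mathbf Z$. By Theorem 4, weak transitivity fails generically, so $\Pr$ is not canonical.

*Sufficiency.* Assume (a) and (b), and suppose $A,B,\mathbf Z$ are as in Lemma 15. We exclude two configurations.

(i) *$A$ and $B$ cannot lead to the same $P\in\mathbf T$.* One of the two walks has positive length. Its last node $E\notin\mathbf Z$ before $P$ is adjacent to $P$ or shares a child with it. By (a) and Lemma 14(2), some context does not pin $P$. This contradicts Lemma 15(2).

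(ii) *$A$ and $B$ cannot lead, respectively, to distinct $E,F$ that satisfy the premise of (b).* If $E,F$ interact, Lemma 14(3) contradicts (L). Otherwise (b) supplies a slice, and $\mathbf N=\mathbf N(E,F)$ is nonempty.

- If $\mathbf Z\cap\mathbf N=\emptyset$, apply Lemma 14(2) to that slice.
- If $\mathbf Z\cap\mathbf N\neq\emptyset$, apply it to the slice supplied by (a).

Either way, we obtain a context in which $E,F$ are unpinned and $\mathrm{dep}(g_{\mathbf z})$ meets $\mathbf N$. A common child of $E,F$ then lies in $\mathbf W_{\mathbf z}$. So $E,F$ are in $\mathbf W_{\mathbf z}$ and on one side, contradicting (L).

Now let $A$ lead to $P\in\mathbf T$ and $B$ to $Q\in\mathbf T$. By (i) and (ii), $P$ and $Q$ are distinct and adjacent, say $P\to Q$. Follow the second walk from $Q$ back to $B$, and let
$$Q=F_0\leftarrow F_1\leftarrow\dots\leftarrow F_k\qquad(k\ge0)$$
be its longest initial segment of this form. The nodes $F_1,\dots,F_k$ lie outside $\mathbf Z\cup\mathbf T$, and $B$ leads to each of them. Let $i$ be the largest index with $P\to F_i$.

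If $i=k$, go from $A$ to $P$, take the edge $P\to F_k$, and continue to $B$. This walk is open and meets $\mathbf T$ only within $\{P,Q\}$. By (a), some context pins neither $P$ nor $Q$, contradicting Lemma 14(1).

If $i<k$ and $F_{i+1}\to P$, then $B$ leads to $P$, contradicting (i). In the remaining case, $P$ and $F_{i+1}$ are nonadjacent with common child $F_i$. Then $Q\in\mathbf N(P,F_{i+1})$, contradicting (ii). ∎

### Proof of Corollary 11

If the condition fails for $P,Q$, then $\mathbf N(P,Q)$ contains no direct cause. Proposition 7 applies with $\mathbf Z=\mathbf X\setminus(\{P,Q\}\cup\mathbf N(P,Q))$.

Suppose the condition holds. For any non-interacting pair that satisfies the premise of (b), the set $\mathbf N$ then contains a direct cause $E$. A positive model pins nothing, so (a) and (b) follow.

For binary $Y$, fix some features to $\mathbf z$, and suppose each slice at $\mathbf z$ pins a variable. The functions $f(0\mid\mathbf z,\cdot)$ and $f(1\mid\mathbf z,\cdot)$ sum to one, so both are nonzero and every input agrees with one of the two pinned states. These must be the two states of a single binary feature. Thus, at any $\mathbf z$, either some slice pins nothing, or $Y$ is a copy or negation of one feature.

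Since $f$ is not a relay, this gives (a). For (b), fix the features outside $\{A,B\}\cup\mathbf N$ so that $f$ depends on $E$. Both slices then depend on $E$. Either one of them pins nothing, or $Y$ is a copy or negation of $E$ and they pin only $E$. Theorem 10 now applies. ∎

### Proof of Theorem 12

*Part 1.* A slice that pins neither $A$ nor $B$ and depends on $E$ is witnessed by an outcome $y$ and six inputs that agree on the fixed features. Two differ on $A$ and give $y$ positive probability, and two do the same for $B$. The last two differ only on $E$ and give $y$ different probabilities. Condition (a) needs only the first four inputs. Interaction is witnessed by four inputs that form a nonzero minor.

Enumerate $y$, $E$ and the at most six leaves reached, and check the numerical conditions at those leaves. The inputs that reach a leaf form a product set, so the existence of suitable inputs can be checked one feature at a time. This decides the conditions of Theorem 10 in polynomial time.

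*Part 2.* Let $\varphi$ be a 3-CNF formula with $n$ variables. We construct an instance in which, generically, $\Pr$ is not canonical if $\varphi$ is satisfiable and is a P-MAP of $G$ otherwise.

*The graph.* Use binary features $A,B,P,Q$ and binary literal nodes $M_i,\bar M_i$. Make each of
$$\mathbf X_1=\{A,P,M_1,\dots,M_n\},\qquad \mathbf X_2=\{B,Q,\bar M_1,\dots,\bar M_n\}$$
a bidirected clique. For clause $j$, add three binary features forming a path
$$P\leftrightarrow K_{j1}\leftrightarrow K_{j2}\leftrightarrow K_{j3}\leftrightarrow Q,$$
with an edge from $K_{jk}$ to the node of the clause's $k$th literal. Finally, add an isolated feature $S$.

*The model.* Call a pair of binary features *crossing* if it has one member in each clique and is not of the form $\{M_i,\bar M_i\}$. The feature $S$ has one state for each non-crossing pair and one further state $*$. The outcome consists of two bits, generated independently given the features.

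- If $S=\{E,F\}$, the first bit is $E\wedge F$ flipped with probability $1/3$, and the second is uniform.
- If $S=*$, the bits are $P$ and $Q$, each flipped with probability $1/3$.

This is a positive tree of depth three and polynomial size, and all features are direct causes. Every non-crossing pair interacts. Also, $S$ interacts with each binary feature $E$: compare a state of $S$ at which $E$ matters with one at which it is ignored. Since $f$ is positive, only conditioned variables are pinned.

*Suppose $\varphi$ is satisfiable.* Fix a satisfying assignment. Let $\mathbf Z$ consist of $S$, the nodes of the false literals, and their parents $K_{jk}$. Each clause path has a node $K_{jk}\notin\mathbf Z$. We give a cut for every context of $(A,\mathbf Z\cup\{Y\},B)$.

If $S=*$, the features in $\mathbf W_{\mathbf z}$ are $\mathbf Z\cup\{A,B,P,Q\}$. Let $\mathbf L$ contain $\mathbf X_1$ and the hidden nodes of its clique. On each clause path, add all nodes, including hidden ones, that precede the first $K_{jk}\notin\mathbf Z$. Let $\mathbf R$ be the rest. The weight splits between $P$ and $Q$. No node of $\mathbf W_{\mathbf z}$ has unpinned family members on both sides, so this is a cut.

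If $S=\{E,F\}$, then $\{E,F\}\setminus\mathbf Z$ misses one clique, because one of $M_i,\bar M_i$ is always in $\mathbf Z$. By symmetry, say it misses $\mathbf X_2$. Members of $\mathbf X_2$ have no children in $D$, so $\mathbf W_{\mathbf z}\cap\mathbf X_2\subseteq\mathbf Z\cup\{B\}$. Taking $\mathbf R$ to be $B$ and the hidden nodes of that clique gives a cut.

Hence $\mathcal I(A,\mathbf Z\cup\{Y\},B)$ holds. The first partition also proves $\mathcal I(A,\mathbf Z,B)$. Since $A$ and $B$ are direct causes, Theorem 4 shows that weak transitivity fails generically.

*Suppose $\Pr$ is not generically a P-MAP of $G$.* By Lemma 15, there are features $E,F$ and a set $\mathbf Z\ni Y$ such that every context of $(E,\mathbf Z,F)$ has a cut. By Lemma 14(3), $E$ and $F$ do not interact. So they form a crossing pair, say with $E\in\mathbf X_1$ and $F\in\mathbf X_2$. Call a literal *true* if its node is outside $\mathrm{An}(\{E,F\}\cup\mathbf Z)$.

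The literals $M_i$ and $\bar M_i$ are not both true. Otherwise, Lemma 14(3) gives a context in which they lie in $\mathbf W_{\mathbf z}$ on one side. The edges $E\leftrightarrow M_i$ and $\bar M_i\leftrightarrow F$ would put $E$ and $F$ on that side as well.

Suppose clause $j$ has no true literal. Then $K_{j1},K_{j2},K_{j3}$ lie in every $\mathbf W_{\mathbf z}$. Choose a context consistent with $S=*$, so that $P,Q\in\mathrm{dep}(g_{\mathbf z})$. All nodes of the path
$$E\leftrightarrow P\leftrightarrow K_{j1}\leftrightarrow K_{j2}\leftrightarrow K_{j3}\leftrightarrow Q\leftrightarrow F$$
then lie in $\mathbf W_{\mathbf z}$, where we omit the first edge if $E=P$ and the last if $F=Q$. List $E$, the hidden nodes of these edges in order, and $F$. All are unpinned, and consecutive ones belong to the family of a node on the path. So $E$ and $F$ lie on one side, a contradiction.

The true literals are therefore consistent and meet every clause, so $\varphi$ is satisfiable. ∎
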